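# Direct Alignment with Polarized Preferences: A Short Proof That Consistent Losses Discard Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural target for aligning one policy with several user types is their average reward. Shirali et al. showed that, even when every type labels every sample, a consistent direct loss for this target must discard all samples on which the types disagree. We prove this theorem with a single limit. Any pattern of disagreement can be made almost certain while any prescribed policy stays optimal. Every policy therefore minimizes the loss on that pattern, so the loss there is constant. The proof uses no derivatives and no structural assumption on the loss. It also extends the theorem from four or more types to two or more, and beyond the Bradley–Terry model.

## 1 Introduction

Annotators disagree, and a single policy has to serve all of them. Direct preference optimization (DPO) [1] fits a policy to their comparisons as though they shared one reward function. When they do not, pooling the labels generally fails to recover their average reward [2, 3].

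Shirali et al. [3] ask what a direct method can achieve when each comparison carries a label from every user type. They give a consistent loss that uses only the unanimous samples. Their main theorem [3, Theorem 6.2] says that this waste is unavoidable: with more than three Bradley–Terry types, a consistent loss must discard the remaining samples. Their proof reduces the loss to a function of one variable, differentiates it, and solves the resulting relations between neighboring label patterns.

We show that these three steps can be skipped. A pattern of disagreement splits the types into two camps. We push the rewards of the camps in opposite directions while holding their average fixed. The optimal policy does not move, and the pattern becomes almost certain. In the limit, consistency says that this policy minimizes the loss on that pattern. Since we may start from any policy, all policies tie.

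In summary, the theorem follows from one explicit family of rewards and the inequality that defines consistency. Theorem 4.1 states it under weaker hypotheses than the original, and Appendix B.1 contains the entire proof. Our two other propositions address alternative definitions of consistency and are not used in that proof.

## 2 Preliminaries

We use the model of [3]. Prompts $x$ and responses $y$ range over countable sets. There is a finite set $\mathcal U$ of $n$ equally represented *user types*, and $\mathbb E_u$ denotes the average over them. A *reward* $r$ assigns a real number $r(x,y;u)$ to each prompt, response, and type.

**Preference Model.** A *comparison* is a triple $s=(x,y_1,y_2)$ with $y_1\ne y_2$. Type $u$ prefers $y_2$ with probability $\sigma(\Delta r(s;u))$, where

$$
\Delta r(s;u):=r(x,y_2;u)-r(x,y_1;u).
$$

The Bradley–Terry (BT) model [4] takes $\sigma(z)=1/(1+e^{-z})$.

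**Optimal Policy and Induced Reward.** Fix $\beta>0$ and a reference policy $\pi_{\rm ref}$. All policies give positive probability to every response, so their log-ratios are finite. The target of alignment is the maximizer of the KL-regularized average reward,

$$
\pi_r^*(y\mid x)=\frac{1}{Z(x)}\,\pi_{\rm ref}(y\mid x)\exp\Big(\frac1\beta\,\mathbb E_u[r(x,y;u)]\Big), \tag{1}
$$

where we consider rewards whose normalizer $Z(x)$ is finite. As in DPO, the *induced reward* of a policy $\pi$ is

$$
r_\pi(x,y):=\beta\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)}.
$$

Substituting it into Eq. (1) gives $Z(x)=1$ and

$$
\mathbb E_u[r(\cdot\,;u)]=r_\pi\quad\Longrightarrow\quad \pi_r^*=\pi. \tag{2}
$$

## 3 Problem Formulation

**Feedback from Every Type.** Each type labels each comparison independently. The result is a pattern $o\in\{0,1\}^{\mathcal U}$, where $o_u=1$ means that type $u$ chose $y_2$. Its probability is

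$$
P_r(o\mid s)=\prod_{u:\,o_u=1}\sigma\big(\Delta r(s;u)\big)\prod_{u:\,o_u=0}\Big(1-\sigma\big(\Delta r(s;u)\big)\Big). \tag{3}
$$

We call $o$ a *disagreement* if $o\notin\{\mathbf 0,\mathbf 1\}$. A direct method minimizes the average $\mathcal L(\mathcal D;\pi)$ of a real-valued loss $l(s,o;\pi)$ over a dataset $\mathcal D$. It *discards* the sample $(s,o)$ if $l(s,o;\pi)$ does not depend on $\pi$.

**Consistency.** When comparisons are drawn from a finitely supported distribution $\mu$, the empirical loss converges to

$$
\mathcal L_{\mu,r}(\pi):=\mathbb E_{s\sim\mu}\Big[\sum_o P_r(o\mid s)\,l(s,o;\pi)\Big].
$$

**Definition 3.1** (Consistency). The loss $l$ is *consistent under $\mu$* if $\pi_r^*$ minimizes $\mathcal L_{\mu,r}$ for every reward $r$. It is *consistent* if this holds for every such $\mu$. Equivalently, for all $s$, $r$, and $\pi'$,

$$
\sum_o P_r(o\mid s)\,l(s,o;\pi_r^*)\;\le\;\sum_o P_r(o\mid s)\,l(s,o;\pi'). \tag{4}
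$$

The equivalence follows by taking point masses in one direction and averaging in the other. We do not require the minimizer to be unique.

This is the notion used in the proof in [3], which passes to the population loss and then imposes optimality one comparison at a time (Lemmas D.1 and D.2 there). Section 4.3 treats consistency under a single $\mu$. Proposition A.1 shows that, for continuous losses, convergence of the empirical minimizers implies the population condition.

## 4 Direct Alignment with Polarized Preferences

Consistent losses exist under BT. Write $h:=r_\pi(x,y_2)-r_\pi(x,y_1)$. The loss of [3, Proposition 6.1] is

$$
l_{\rm agree}(s,o;\pi)=\begin{cases}-\log\sigma(nh), & o=\mathbf 1,\\ -\log\sigma(-nh), & o=\mathbf 0,\\ 0, & \text{otherwise.}\end{cases}
$$

Conditioned on unanimity, the pattern $\mathbf 1$ has probability $\sigma(n\,\mathbb E_u[\Delta r(s;u)])$. The expected loss is thus a multiple of a cross-entropy that $\pi_r^*$ minimizes. Why can no consistent loss use the other patterns?

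### 4.1 Impossibility of Using Disagreement

Suppose $\mathcal U=\{A,B\}$, and consider the reward gaps

$$
\Delta r(s;A)=\theta+t,\qquad \Delta r(s;B)=\theta-t.
$$

The average gap is $\theta$ for every $t$. As $t$ grows, type $A$ almost always chooses $y_2$ and type $B$ almost always chooses $y_1$. The limiting data are the same for all $\theta$, and a consistent loss must regard each $\theta$ as a best fit to them. The same reasoning applies to any disagreement among any number of types.

**Theorem 4.1.** *Suppose $n\ge2$, and let $\sigma:\mathbb R\to[0,1]$ tend to $0$ at $-\infty$ and to $1$ at $+\infty$. If $l$ is consistent, then $l(s,o;\pi)$ does not depend on $\pi$, for every comparison $s$ and every $o\notin\{\mathbf 0,\mathbf 1\}$.*

The proof is in Appendix B.1. Theorem 6.2 of [3] is the special case in which $n\ge4$, preferences follow BT, and $l$ sees the comparison only through $\pi$ and $\pi_{\rm ref}$. Unanimous patterns escape the argument because the gaps cannot all diverge in one direction while their average stays fixed.

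### 4.2 Comparison with the Original Proof

The proof in [3] consists of three lemmas.

- Lemma D.1 rewrites the loss as a function of $o$ and $h$.
- Lemma D.2 derives optimality conditions on its derivatives in $h$.
- Lemma D.3 drives all but one of the types to certainty, which relates the derivatives at patterns that differ in one label. It then repeats this with two types left undecided, substitutes the first relation, and factors the result.

The idea of sending two camps to opposite extremes in a balanced way comes from Lemma D.3. There, the undecided types serve to set the average reward. Two undecided types and two nonempty camps account for the requirement $n\ge4$.

We make two changes. First, no type has to remain undecided, because a common finite offset can set the average. This isolates a single pattern and leaves no equations to solve. Second, we take the limit in Eq. (4) itself, comparing two whole policies. This removes both the reduction to $h$ and the need for differentiability.

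### 4.3 Consistency under a Single Sampling Distribution

One could ask only for consistency under one known $\mu$. The conclusion must then allow for terms that cancel on average. For example, take one prompt with $m\ge3$ responses, and let $\mu$ be uniform over its comparisons. The loss

$$
l_{\rm agree}(s,o;\pi)+\pi(y_1\mid x)+\pi(y_2\mid x)
$$

depends on $\pi$ at disagreements. Yet it is consistent under $\mu$, since the added terms have mean $2/m$ for every policy. Polarization shows that such cancellations are the only exception.

**Proposition 4.2.** *Suppose $n\ge2$ and preferences follow BT. Let $l$ be consistent under one finitely supported $\mu$, which may also put mass on triples with $y_1=y_2$. Then there is a loss $l'$ that vanishes on all disagreements and whose population loss $\mathcal L'_{\mu,r}$ differs from $\mathcal L_{\mu,r}$ by a term independent of $\pi$, for every $r$.*

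The proof is in Appendix B.2. In particular, the proposition covers two responses drawn independently from a fixed distribution on a finite set.

## 5 Related Work

The closest work is that of Shirali et al. [3], to whom the model, the theorem, and the use of opposing camps are due. Theirs is the only earlier proof we know. Other work studies what different kinds of feedback can identify: anonymous comparisons [2], rankings of three or more responses [5], and repeated comparisons by one user [6].

Our argument also draws on property elicitation. The distributions for which a given report minimizes an expected loss form a convex set [7], and over finitely many outcomes this set is closed; see Frongillo and Kash [8]. Casalaina-Martin et al. [9] obtain impossibility results from distinct level sets whose convex hulls meet. In this language, we observe that the point mass at a disagreement lies in the closure of every level set of the optimal policy. A similar collapse of many parameter values onto one limiting distribution underlies the impossibility theorems for confidence sets of Gleser and Hwang [10] and Dufour [11]. Our proofs invoke none of these results.

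## 6 Discussion and Conclusion

A consistent direct loss ignores disagreement because near-certain disagreement is compatible with every average reward. The logistic form of BT, which makes $l_{\rm agree}$ consistent, plays no role in this obstruction. Neither does equal representation: the proof of Theorem 4.1 is unchanged if $\mathbb E_u$ uses any positive weights.

Like the original proof, ours uses consistency for arbitrarily large reward gaps. It also concerns only losses that are averages over individual samples. It places no restriction on methods that first estimate each type's reward and then average the estimates.

## A Additional Statements

We give policies the topology of pointwise convergence.

**Proposition A.1.** *Let $\mu$ have finite support, let each $l(s,o;\cdot)$ be continuous, and let $\mathcal D_N$ consist of $N$ independent samples with $s\sim\mu$ and $o\sim P_r(\cdot\mid s)$. Suppose that, for every $r$, some estimators $\hat\pi_N$ minimize $\mathcal L(\mathcal D_N;\cdot)$ with probability tending to one and converge in probability to $\pi_r^*$. Then $l$ is consistent under $\mu$.*

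## B Missing Proofs

### B.1 Proof of Theorem 4.1

Fix a comparison $s$ with responses $y_1,y_2$, a disagreement $o$, and two policies $\pi,\pi'$. Since the types disagree, $\bar o:=\mathbb E_u[o_u]$ lies strictly between $0$ and $1$. For $t>0$, define

$$
r_t(x,y;u):=r_\pi(x,y)+t\,(o_u-\bar o)\,\mathbb 1\{y=y_2\}.
$$

The last term averages to zero over $u$, so $\pi^*_{r_t}=\pi$ by Eq. (2). Consistency, in the form of Eq. (4), gives

$$
\sum_{o'}P_{r_t}(o'\mid s)\,l(s,o';\pi)\;\le\;\sum_{o'}P_{r_t}(o'\mid s)\,l(s,o';\pi').
$$

The gap $\Delta r_t(s;u)$ is a constant plus $t(o_u-\bar o)$. As $t\to\infty$, it tends to $+\infty$ if $o_u=1$ and to $-\infty$ if $o_u=0$. Hence $P_{r_t}(o\mid s)\to1$ by Eq. (3). Both sums are finite and their loss values do not depend on $t$, so in the limit

$$
l(s,o;\pi)\le l(s,o;\pi').
$$

Exchanging $\pi$ and $\pi'$ gives equality. ∎

### B.2 Proof of Proposition 4.2

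**Notation.** Number the prompt–response pairs that occur in the support of $\mu$ as $1,\dots,m$, and call them *items*. Each sampled triple is an ordered pair $(i,j)$ of items. Below, $i<j$ ranges over the pairs with $w_{ij}:=\mu(i,j)+\mu(j,i)>0$. Merge the two orders of a pair by setting

$$
\lambda_{ij}(o;\pi):=\mu(i,j)\,l\big((i,j),o;\pi\big)+\mu(j,i)\,l\big((j,i),\mathbf 1-o;\pi\big).
$$

Since $\sigma(-z)=1-\sigma(z)$, we have

$$
\mathcal L_{\mu,r}(\pi)=T(\pi)+\sum_{i<j}\sum_o P_r\big(o\mid (i,j)\big)\,\lambda_{ij}(o;\pi). \tag{5}
$$

Here $T$ is the contribution of the pairs $(i,i)$. It does not depend on $r$, because their labels are fair coins.

**Step 1.** Let $d(k;u)$ have mean zero over $u$ for each item $k$, and be injective in $k$ for each $u$. Extend it by zero to all other prompt–response pairs. Let $o^d_{ij}$ be the pattern with entries $\mathbb 1\{d(j;u)>d(i;u)\}$, and put

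$$
F_d(\pi):=T(\pi)+\sum_{i<j}\lambda_{ij}(o^d_{ij};\pi).
$$

For any policy $\pi$, the reward $r_\pi+td$ has optimal policy $\pi$. Its population loss converges pointwise to $F_d$ as $t\to\infty$. Thus every policy minimizes $F_d$, and $F_d$ is constant.

**Step 2.** Let $e:=(1,0,\dots,0)$ and $v_u:=e_u-1/n$, so that $\mathbb E_u[v_u]=0$ and $|v_u|\ge1/n$. The choice $d(k;u)=kv_u$ gives $o^d_{ij}=e$ for all $i<j$. By Step 1, $T+\sum_{i<j}\lambda_{ij}(e;\cdot)$ is constant.

**Step 3.** Fix $i<j$. For a disagreement $o$, let $\bar o:=\mathbb E_u[o_u]$ and define

$$
d_o(k;u):=kv_u\quad(k\ne j),\qquad d_o(j;u):=iv_u+\frac{o_u-\bar o}{n}.
$$

This has mean zero over $u$. Since $0<|o_u-\bar o|/n<|v_u|$, it is injective in $k$, and it places item $j$ next to item $i$, on the side specified by $o_u$. The pair $(i,j)$ therefore receives the pattern $o$, while the patterns of all other pairs do not depend on $o$. By Step 1,

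$$
\lambda_{ij}(o;\cdot)-\lambda_{ij}(e;\cdot)=F_{d_o}-F_{d_e}
$$

is constant.

**Step 4.** Rewrite Eq. (5) as

$$
\mathcal L_{\mu,r}(\pi)=\Big[T(\pi)+\sum_{i<j}\lambda_{ij}(e;\pi)\Big]+\sum_{i<j}\sum_oP_r\big(o\mid(i,j)\big)\big[\lambda_{ij}(o;\pi)-\lambda_{ij}(e;\pi)\big].
$$

By Steps 2 and 3, only the terms with $o\in\{\mathbf 0,\mathbf 1\}$ in the double sum can depend on $\pi$. These terms form the population loss of

$$
l'\big((i,j),o;\pi\big)=l'\big((j,i),\mathbf 1-o;\pi\big):=\frac{\lambda_{ij}(o;\pi)-\lambda_{ij}(e;\pi)}{w_{ij}},\qquad o\in\{\mathbf 0,\mathbf 1\},
$$

with $l':=0$ on all other samples. ∎

### B.3 Proof of Proposition A.1

Fix $r$ and $\pi'$. There are finitely many possible samples $(s,o)$, and their empirical frequencies converge in probability to $\mu(s)P_r(o\mid s)$. Together with continuity, this gives

$$
\mathcal L(\mathcal D_N;\hat\pi_N)\to\mathcal L_{\mu,r}(\pi_r^*),\qquad \mathcal L(\mathcal D_N;\pi')\to\mathcal L_{\mu,r}(\pi')
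$$

in probability. With probability tending to one, $\mathcal L(\mathcal D_N;\hat\pi_N)\le\mathcal L(\mathcal D_N;\pi')$. Hence $\mathcal L_{\mu,r}(\pi_r^*)\le\mathcal L_{\mu,r}(\pi')$. ∎
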